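# Principal Components from Data Directions: the Limits of the Croux–Ruiz-Gazen Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm of Croux and Ruiz-Gazen (2005) looks for robust principal components only in the directions of the deflated observations. Its first $k$ components therefore span the same subspace as $k$ centered data points. We prove a lower bound for the dispersion left unexplained by any such subspace. It holds with high probability at every elliptical distribution, in any dimension, and simultaneously for all choices of the $k$ points and of the center. For $k\le n^{1/3}$, the best choice loses a factor of exact order $1+\sqrt{k/\log n}$ at the least favorable scatter matrix. For normal data with $p/n\to0$ and $k/\log n\to\infty$, and under regularity conditions on the spectrum, scale and center, selection brings no first order gain: the algorithm, the best subset and the first $k$ observations have asymptotically the same loss. If moreover the eigenvalues are $j^{-2}$ and $k/p\to0$, this loss is $\pi^2/4$ times that of the true components.

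**Key words:** Column subset selection, Elliptical distribution, Lower bound, Principal Components Analysis, Projection-Pursuit.

**AMS subject classifications:** 62H25, 62F35, 60B20

## 1 Introduction

The Projection-Pursuit (PP) method of Li and Chen (1985) obtains robust principal components one at a time, by maximizing a robust scale $S_n$ of the projected data. Since this maximization is difficult, Croux and Ruiz-Gazen (2005) restricted it to a finite set. Let $x_1,\dots,x_n\in\mathbb R^p$ be the observations and $\hat\mu_n$ a location estimate, for which they recommend the spatial median. At step $j$, the vectors $x_i-\hat\mu_n$ are projected on the orthogonal complement of $\hat v_1,\dots,\hat v_{j-1}$, and the nonzero projections are normalized. Calling the resulting set $A_{n,j}$, one takes

$$\hat v_j=\operatorname*{argmax}_{a\in A_{n,j}}S_n(a^tx_1,\dots,a^tx_n),\qquad \hat\lambda_j=S_n^2(\hat v_j^tx_1,\dots,\hat v_j^tx_n).\tag{1.1}$$

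We refer to (1.1) as the CR algorithm.

Its authors found by simulation that the leading components are estimated well and the later ones are not. Croux, Filzmoser and Oliveira (2007) documented its imprecision when $p$ is large relative to $n$. Bali and Boente (2014) proved consistency of the first direction, also for functional data. One may ask whether the later components can be repaired by a better scale, a better center, or a search that is not stepwise. Each of these changes keeps the property that

$$\operatorname{span}(\hat v_1,\dots,\hat v_k)=\operatorname{span}(x_i-c;\ i\in I)\tag{1.2}$$

for some center $c$ and some set $I$ of $k$ indices. This paper studies what (1.2) allows.

Two lines of earlier work are relevant. The first is column subset selection for an arbitrary data matrix. Deshpande et al. (2006) showed that the best $k$ columns have squared error at most $k+1$ times that of the best rank $k$ approximation, and that this factor is sharp. Dereziński, Khanna and Mahoney (2020) improved the upper bound to $O(\alpha)$ for eigenvalues of order $j^{-\alpha}$. The lower bounds in both papers use specially arranged simplices, so they do not apply to a sample from a given model. Random hard instances have been used for other losses (Song, Woodruff and Zhong 2019).

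The second line concerns the span of $k$ normal vectors, without any selection. Dereziński, Liang, Liao and Mahoney (2020) found a deterministic equivalent $r_k$ for its expected error, and proved it for $k$ below a fixed fraction of $\operatorname{tr}\Sigma/\lambda_1$.

We show that $r_k$ also governs the best of all $\binom nk$ subsets. Roughly speaking, the freedom to select is worth at most of the order of $\sqrt{k\log n}$ additional observations. To our knowledge neither this bound nor its sharpness was known.

Section 2 introduces the loss and the quantity $r_k$. The lower bound is given in Section 3, and Section 4 shows that its order cannot be improved. In Section 5 we find the asymptotic loss of the CR algorithm itself. Section 6 treats two examples and Section 7 concludes. All proofs are in the Appendix.

## 2 Data Subspaces and Their Loss

Throughout, $x_1,\dots,x_n$ are independent observations from an elliptically symmetric distribution with center $\mu$, no atom at $\mu$, and scatter matrix $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. No moments are required. We may then write $x_i-\mu$ as a positive multiple of $\Sigma^{1/2}z_i$, where the $z_i$ are independent $N(0,I_p)$. We take $n\ge3$, $1\le k\le n$ and $k<p$.

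For a subspace $V$ with orthogonal projection $P_V$, define

$$K_V=\Sigma^{1/2}(I_p-P_V)\Sigma^{1/2},\qquad L(V)=\operatorname{tr}K_V .$$

The loss $L(V)$ is the dispersion that $V$ leaves unexplained. Its minimum over subspaces of dimension at most $k$ is $L_k^*=\sum_{j>k}\lambda_j$. The subspaces allowed by (1.2) form the class

$$\mathcal V_k=\{\operatorname{span}(x_i-c;\ i\in I):\ |I|=k,\ c\in\mathbb R^p\}.$$

For a positive semidefinite matrix $K$ and $\tau>0$, let

$$\operatorname{df}(K,\tau)=\operatorname{tr}K(K+\tau I_p)^{-1},$$

which is a smoothed count of the eigenvalues above $\tau$. For real $0\le d<p$, let $r_d>0$ solve

$$\sum_{j=1}^p\frac{\lambda_j}{r_d+d\lambda_j}=1,\tag{2.1}$$

and put $r_d=0$ for $d\ge p$. Thus $r_d$ decreases from $r_0=\operatorname{tr}\Sigma$, and $\operatorname{df}(\Sigma,r_d/d)=d$ for $0<d<p$.

**Lemma 1.** *Let $V\ne\mathbb R^p$ and $\tau>0$. Write $K=K_V$ and $\Pi=K(K+\tau I_p)^{-1}$.*

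*(a) If $V'$ is spanned by $V$ and a vector $\Sigma^{1/2}z\notin V$, then*

$$L(V)-L(V')=\frac{z^tK^2z}{z^tKz},\qquad \operatorname{df}(K,\tau)-\operatorname{df}(K_{V'},\tau)=\frac{z^t\Pi^2z}{z^t\Pi z}\in[0,1].$$

*(b) We have*

$$L(V)\ge\tau\operatorname{df}(K,\tau)\qquad\text{and}\qquad\frac{\operatorname{tr}K^2}{L(V)}\ge\frac{L(V)}{\operatorname{df}(K,\tau)}-\tau .$$

## 3 A Lower Bound

The next theorem says that the smoothed eigenvalue count is nearly the same for all subspaces in $\mathcal V_k$. It puts no condition on $\Sigma$ or on $p/n$. Set

$$\Delta=32\sqrt{k\log n}.$$

**Theorem 1.** *Let $m\ge1$ be a real number with $k+m<p$. With probability at least $1-2/n$, every $V\in\mathcal V_k$ satisfies*

$$\big|\operatorname{df}(K_V,r_{k+m}/m)-m\big|\le\Delta,\tag{3.1}$$

*and consequently*

$$L(V)\ge\Big(1-\frac{\Delta}{m}\Big)r_{k+m}.\tag{3.2}$$

Since (3.2) is simultaneous over $\mathcal V_k$, it applies to the CR algorithm with any scale and any center. It applies equally to an exhaustive search by someone who knows $\Sigma$.

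A natural attempt to improve (1.1) is to enlarge the set of trial directions, for instance by pairwise differences or random linear combinations of the observations. This changes only the logarithm.

**Corollary 1.** *Let the data be normal. Consider $N\ge\max(k,3)$ vectors $\sum_ic_{li}(x_i-\hat\mu_n)$, $1\le l\le N$, with coefficients independent of the data and with $\hat\mu_n$ arbitrary. For $m$ as in Theorem 1, with probability at least $1-2/N$, the span of any $k$ of these vectors satisfies (3.2) with $\Delta=32\sqrt{k\log N}$.*

## 4 The Least Favorable Scatter Matrix

We now ask for the analogue, at elliptical models, of the factor $k+1$ of Deshpande et al. (2006).

**Theorem 2.** *(a) Let $k\le n^{1/3}$ and $\delta>0$. For every $p>k$ and every $\Sigma$, with probability at least $1-\delta-26n^{-1/12}$,*

$$\inf_{V\in\mathcal V_k}\frac{L(V)}{L_k^*}\le1+\frac4\delta\sqrt{\frac k{\log n}} .$$

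*It suffices to use the center $c=\mu$.*

*(b) Let $p=5k$, and let $\Sigma$ have $k$ eigenvalues equal to $k^2$ and $4k$ eigenvalues equal to $1$. With probability at least $1-2/n$,*

$$\inf_{V\in\mathcal V_k}\frac{L(V)}{L_k^*}\ge\frac1{512}\sqrt{\frac k{\log n}} .$$

The ratio is never below one. For $k\le n^{1/3}$, its worst case is therefore of exact order $1+\sqrt{k/\log n}$. In particular, when $k=o(\log n)$ some $k$ observations do asymptotically as well as the true eigenvectors, whatever $\Sigma$ is.

Part (b) is deduced from (3.2) in the form $L(V)/L_k^*\ge k/(16\Delta)$. Hence part (a) shows that $\Delta$ cannot be replaced in Theorem 1 by a quantity of smaller order, for $\log n\le k\le n^{1/3}$.

The factor $k+1$ refers to the loss computed from the sample instead of from $\Sigma$. For normal data with $p/n\to0$ the two losses agree up to a factor $1+o_P(1)$, uniformly in $V$, by (8.9) below. This includes the example in (b) when $k\le n^{1/3}$.

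## 5 Precision of the CR Algorithm

From now on $n\to\infty$, and $p$, $k$ and $\Sigma$ may depend on $n$. We use two conditions on the spectrum and one on the scale.

- **(R1)** $r_d/r_k\to1$ whenever $d/k\to1$.
- **(R2)** There are constants $C,\beta>0$ such that $r_d\le C\,(k/(d+1))^\beta r_k$ for $0\le d\le k$.
- **(S)** The estimator $S_n$ is translation invariant and scale equivariant. It tends to $1$ along every sequence of univariate samples whose empirical distribution functions tend uniformly to the standard normal one.

Conditions (R1) and (R2) exclude abrupt drops of $r_d$ and are checked for two examples in Section 6. Condition (S) holds for the usual robust indices, such as the Median Absolute Deviation and $Q_n$ with their normal consistency factors.

Let $\hat V_k$ be the span of the first $k$ CR components. For comparison, let $V_k^0=\operatorname{span}(x_1-\mu,\dots,x_k-\mu)$, which involves no search at all.

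**Theorem 3.** *Suppose that $k/\log n\to\infty$ and that (R1) holds.*

*(a) At any elliptical model, $\inf_{V\in\mathcal V_k}L(V)\ge(1-o_P(1))\,r_k$.*

*(b) Suppose in addition that the data are $N(\mu,\Sigma)$, that $p/n\to0$, that (R2) and (S) hold, and that $\|\hat\mu_n-\mu\|^2=O_P(r_k)$. Then each of*

$$\frac{L(\hat V_k)}{r_k},\qquad \frac{\inf_{V\in\mathcal V_k}L(V)}{r_k},\qquad\frac{L(V_k^0)}{r_k}$$

*tends to $1$ in probability.*

In the setting of (b), the CR algorithm is thus asymptotically optimal among all rules satisfying (1.2). At the same time, its maximization gains nothing to first order over taking the observations in the order in which they arrive. The theorem concerns uncontaminated data, so it does not bear on the protection that a robust scale gives against outliers.

By Corollary 1, at normal models the bound in (a) persists for any pool of $N$ linear combinations with $\log N=o(k)$. Lowering the loss by a constant factor in that way requires exponentially many trial directions in $k$.

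## 6 Examples

We first consider polynomially decaying eigenvalues, a common model for discretized curves. Brownian motion has the decay rate $\alpha=2$. For $\alpha>1$, put

$$\kappa_\alpha=(\alpha-1)\left(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\right)^{\alpha}.$$

**Corollary 2.** *Let $\lambda_j=j^{-\alpha}$ for $j\le p$, and let $k/\log n\to\infty$ and $k/p\to0$. At any elliptical model,*

$$\inf_{V\in\mathcal V_k}L(V)/L_k^*\ge\kappa_\alpha-o_P(1).$$

*Suppose further that the data are $N(\mu,\Sigma)$, that $p/n\to0$ and that $k^{\alpha-1}=O(n)$. Then the CR algorithm with the spatial median and any scale satisfying (S) has*

$$\frac{L(\hat V_k)}{L_k^*}\xrightarrow{P}\kappa_\alpha\qquad\text{and}\qquad\frac{\sum_{j=k+1}^{2k}\hat\lambda_j}{\sum_{j=k+1}^{2k}\lambda_j}\xrightarrow{P}\kappa_\alpha .$$

The later eigenvalues are therefore overestimated on average by a fixed factor, which is $\pi^2/4$ for $\alpha=2$. This happens although $n$ is much larger than $p$. The factor does not depend on the scale, and it grows without bound with $\alpha$.

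The second example is the design of the numerical experiment in Section 5.2 of Croux and Ruiz-Gazen (2005).

**Corollary 3.** *Let the data be normal with $\Sigma=\operatorname{diag}(1,\dots,p)$. Suppose that $p/n\to0$, $p/\log n\to\infty$ and $k/p\to t\in(0,1)$. Let $s>0$ solve $s\log(1+1/s)=1-t$. Then the CR algorithm with the spatial median and any scale satisfying (S) has*

$$L(\hat V_k)/L_k^*\xrightarrow{P}2ts/(1-t)^2,$$

*and $\inf_{V\in\mathcal V_k}L(V)/L_k^*$ has the same limit.*

Table 1: Limits of $L(\hat V_k)/L_k^*$ in Corollary 2 (left) and Corollary 3 (right).

| $\alpha$ | Limit | $t$ | Limit |
|---|---|---|---|
| 1.5 | 1.88 | 0.25 | 1.21 |
| 2 | 2.47 | 0.50 | 1.59 |
| 3 | 3.54 | 0.75 | 2.57 |
| 4 | 4.57 | 0.90 | 4.98 |

These losses are caused by the restriction (1.2). In both normal settings, classical principal components have a ratio tending to one, by (8.9). For the exact PP estimator, (8.8) and the Courant–Fischer theorem show that the $j$th direction has variance at least $(1-o_P(1))\lambda_j$, uniformly in $j$. Its loss is then at most $L_k^*+o_P(\operatorname{tr}\Sigma)$, so in the setting of Corollary 3 its ratio tends to one as well.

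## 7 Conclusion

Under the conditions of Theorem 3, the imprecision of the later CR components cannot be reduced, to first order, by another scale, another center or a better selection of observations. An improvement has to come from directions built adaptively from the data, as in local optimization or the grid algorithm of Croux, Filzmoser and Oliveira (2007). Our lower bounds do not apply to those methods.

The numerical constants in Theorems 1 and 2 have not been optimized, and they are too large to be informative for small $k$. We have not determined the limiting loss when $k$ is proportional to $\log n$. Finally, Theorem 2(a) is an existence result, and we do not know whether a fast algorithm can find such a subset.

## 8 Appendix

We will use twice that, for weights $c_i\ge0$ and independent standard normal $\zeta_i$,

$$\Big(E\sqrt{\textstyle\sum_ic_i\zeta_i^2}\Big)^2\ge\frac2\pi\sum_ic_i .\tag{8.1}$$

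Indeed, if the $c_i$ sum to one, concavity bounds the square root from below by $\sum_ic_i|\zeta_i|$.

**Proof of Lemma 1:** (a) With $w=(I_p-P_V)\Sigma^{1/2}z$ we have $P_{V'}=P_V+ww^t/w^tw$. Hence $K_{V'}=K-Kzz^tK/z^tKz$, which gives the first identity. Since $K-K\Pi=\tau\Pi$, the Sherman–Morrison formula yields

$$(K_{V'}+\tau I_p)^{-1}=(K+\tau I_p)^{-1}+\frac{\Pi zz^t\Pi}{\tau\,z^t\Pi z}.$$

Now use $\operatorname{df}(K,\tau)=p-\tau\operatorname{tr}(K+\tau I_p)^{-1}$ and $0\le\Pi\le I_p$.

(b) Let $\nu_i$ be the eigenvalues of $K$. The first inequality follows from $\nu_i\ge\tau\nu_i/(\nu_i+\tau)$. The second is the Cauchy–Schwarz inequality

$$\Big(\sum_i\nu_i\Big)^2\le\sum_i\frac{\nu_i}{\nu_i+\tau}\ \sum_i\nu_i(\nu_i+\tau).\qquad\square$$

**Proof of Theorem 1:** We first treat one subset with the true center. The vectors are added one at a time, while $\tau$ is increased so that the smoothed count should fall by one at each step. This is a discrete analogue of the method of characteristics for resolvents (see von Soosten and Warzel 2019).

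Let $K_j$ belong to the span of $\Sigma^{1/2}z_1,\dots,\Sigma^{1/2}z_j$. For $0\le j\le k$ put

$$D_j=k+m-j,\qquad\tau_j=r_{k+m}/D_j,\qquad h_j=\operatorname{df}(K_j,\tau_j)-D_j .$$

Then $h_0=0$ by (2.1), and we need to bound $|h_k|$.

*One step.* Fix $j<k$, condition on $z_1,\dots,z_j$, and write $D=D_j\ge2$. Let $\pi_i\in[0,1)$ be the eigenvalues of $K_j(K_j+\tau_{j+1}I_p)^{-1}$. Let $\zeta_i$ be the coordinates of $z_{j+1}$ in a corresponding orthonormal eigenbasis; they are independent standard normal. Define

$$A=\sum_i\pi_i,\qquad v=\sum_i\pi_i(1-\pi_i),\qquad W=\frac{\sum_i\pi_i(1-\pi_i)\zeta_i^2}{\sum_i\pi_i\zeta_i^2}\in[0,1].$$

Lemma 1(a) gives $h_{j+1}=A+W-D$. Because $\tau_j=\tau_{j+1}(D-1)/D$, we also have

$$D+h_j=\sum_i\frac{D\pi_i}{D-1+\pi_i}=A+\sum_i\frac{\pi_i(1-\pi_i)}{D-1+\pi_i}.$$

It follows that

$$W-\frac v{D-1}\le h_{j+1}-h_j\le W-\frac vD,\tag{8.2}$$

and, since $0\le v\le A$, that

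$$D-1+(1-1/D)h_j\le A\le D+h_j .\tag{8.3}$$

In particular, using $h_{j+1}\ge A-D$,

$$\min(h_j,0)-1\le h_{j+1}\le h_j+1.\tag{8.4}$$

*Moves away from zero are small.* Let $b>0$. We claim that, conditionally and for all $t>0$,

$$\begin{aligned}P(h_j-h_{j+1}\ge t)&\le e^{-bt/16}&&\text{if }h_j\le-(b+1),\\ P(h_{j+1}-h_j\ge t)&\le e^{-bt/16}&&\text{if }h_j\ge2(b+1).\end{aligned}\tag{8.5}$$

For $|a_i|\le1$ and $0<\theta\le1/4$, Markov's inequality and the bound $-\log(1-y)\le y+y^2$ for $|y|\le1/2$ give

$$\log P\Big(\sum_ia_i\zeta_i^2\ge0\Big)\le\theta\sum_ia_i+2\theta^2\sum_ia_i^2.\tag{8.6}$$

We apply this to $a_i=\pm\pi_i(w-1+\pi_i)$ with $w\in[0,1]$. For either sign, $\sum_ia_i^2\le\sum_i|a_i|\le wA+v$.

In the first case of (8.5), put $M=D-1$, so that $A\le M-b$ by (8.3). By (8.2) the event implies $W\le w$, where $w=v/M-t\le1$. We may assume $w\ge0$. With the plus sign,

$$\sum_ia_i=wA-v\le-wb-tM,\qquad\sum_ia_i^2\le2(w+t)M .$$

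For $\theta=b/(8M)$, and since $b\le M$, the right side of (8.6) is at most

$$\theta\{-wb-tM+(w+t)b/2\}\le-\theta tM/2=-bt/16 .$$

In the second case, (8.3) gives $A\ge D+b$. The event implies $W\ge w$, where $w=v/D+t\ge t$. We may assume $w\le1$. With the minus sign,

$$\sum_ia_i=v-wA=-w(A-D)-tD,\qquad\sum_ia_i^2\le2wA .$$

For $\theta=b/(8A)$, the right side of (8.6) is at most

$$\theta\{-w(A-D)-tD+wb/2\}\le\theta\{-w(A-D)/2-tD\}\le-\theta tA/2=-bt/16 .$$

This proves (8.5).

*Summing the moves.* Let $U^-$ be the sum of $(h_j-h_{j+1})_+$ over those $j<k$ with $h_j\le-(b+1)$. Let $U^+$ be the sum of $(h_{j+1}-h_j)_+$ over those $j<k$ with $h_j\ge2(b+1)$. Applying (8.4) at the last index with $h_j>-(b+1)$, and at the last index with $h_j<2(b+1)$, we get

$$-(b+2)-U^-\le h_k\le2b+3+U^+.$$

By (8.5), the contribution $T$ of any step to either sum satisfies $Ee^{bT/32}\le2$, conditionally on the past. Therefore $P(U^\pm>y)\le2^ke^{-by/32}$.

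Put $s=\sqrt{k\log n}\ge1$, $b=7s$ and $y=14s$. The last bound is then at most $2^kn^{-3k}\le n^{-k-1}$, so

$$P(|h_k|>31s)\le2n^{-k-1}.\tag{8.7}$$

*All subsets and centers.* There are at most $n^k$ sets $I$. With probability at least $1-2/n$, inequality (3.1) thus holds with $31s$ in place of $\Delta$ for every $V_I=\operatorname{span}(x_i-\mu;\ i\in I)$.

For any $c$, adjoining the vector $c-\mu$ to $V_I$ or to $\operatorname{span}(x_i-c;\ i\in I)$ produces the same subspace. By Lemma 1(a), each of these operations lowers df by an amount in $[0,1]$. The two subspaces therefore have values of df differing by at most $1\le s$. This proves (3.1), and (3.2) follows from Lemma 1(b). $\square$

**Proof of Corollary 1:** Condition on the coefficients. Any $k$ coefficient vectors lie in the span of $k$ orthonormal vectors of $\mathbb R^n$. The corresponding $k$ combinations of the $x_i-\mu$ are independent $N(0,\Sigma)$, so (8.7) applies to their span with $N$ in place of $n$. Take the union over at most $N^k$ choices.

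Adjoining $\hat\mu_n-\mu$ lowers df by at most one and yields a subspace containing the $k$ chosen vectors. Lemma 1(b) and the monotonicity of $L$ finish the proof. $\square$

**Proof of Theorem 2:** (a) Work in an eigenbasis of $\Sigma$. For a set $I$ of $k$ indices, let $Z$ be the $p\times k$ matrix with columns $z_i$, $i\in I$. Let $Z_1$ contain its first $k$ rows and $Z_2$ the others. Put $\Gamma_I=Z_1^tZ_1$ and $\Lambda_2=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_p)$.

We have $L(V_I)=\min_B\|\Sigma^{1/2}(I_p-ZB)\|_F^2$. The choice $B=(Z_1^{-1},0)$ gives the familiar bound (see Halko, Martinsson and Tropp 2011)

$$0\le L(V_I)-L_k^*\le\|\Lambda_2^{1/2}Z_2Z_1^{-1}\|_F^2 .$$

Given $Z_1$, the right side has expectation $L_k^*\operatorname{tr}\Gamma_I^{-1}$. We use a weighted second moment argument to find a subset for which it is unusually small.

*The weights.* The Wishart law $\mathcal W_j(\nu)$ with identity scale and $\nu\ge j$ has density

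$$c_{j,\nu}(\det\Gamma)^{(\nu-j-1)/2}e^{-\operatorname{tr}\Gamma/2}$$

on the positive definite $j\times j$ matrices. Its principal submatrices are Wishart with the same $\nu$. Its determinant is a product of independent $\chi^2_\nu,\dots,\chi^2_{\nu-j+1}$ variables (Muirhead 1982, Section 3.2).

We have $\Gamma_I\sim\mathcal W_k(k)$. Put $u=\frac14\log n$ and let $\Omega\sim\mathcal W_k(k+1)$. Let $\ell$ be the density of $uI_k+\Omega$ divided by that of $\mathcal W_k(k)$. The choice of $k+1$ degrees of freedom makes the density of $\Omega$ purely exponential, a fact familiar from the study of its smallest eigenvalue (Edelman 1991). The weight $\ell_I=\ell(\Gamma_I)$ has mean one and does not depend on the ordering of $I$.

*Their second moments.* Condition on $j\ge1$ columns of $Z_1$, with Gram matrix $\Gamma$. By rotation invariance, the conditional law of $\Gamma_I$ depends only on $\Gamma$. The conditional mean of $\ell_I$ is therefore the ratio of the two marginal densities at $\Gamma$:

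$$\frac{c_{j,k+1}}{c_{j,k}}\,e^{ju/2}\,\frac{\det(\Gamma-uI_j)^{(k-j)/2}}{(\det\Gamma)^{(k-j-1)/2}}\,1\{\Gamma>uI_j\}\ \le\ e^{ju/2}\frac{(\det\Gamma)^{1/2}}{E[(\det\Gamma)^{1/2}]} .$$

Here we used $E[(\det\Gamma)^{1/2}]=c_{j,k}/c_{j,k+1}$.

If $|I\cap I'|=j$, then $\ell_I$ and $\ell_{I'}$ are conditionally independent given the shared columns. Applying (8.1) to each chi-square factor of $\det\Gamma$ gives

$$E\,\ell_I\ell_{I'}\le(\pi e^u/2)^j\le(1+2e^u)^j,$$

which also holds for $j=0$.

Let $X$ be the average of $\ell_I$ over all $I$, and let $J$ be the size of the intersection of two independent uniform $k$-subsets. Since $E\binom Ji\le\binom ki(k/n)^i$ and $k\le n^{1/3}$,

$$EX^2\le E(1+2e^u)^J\le(1+2e^uk/n)^k\le\exp(2n^{-1/12}).$$

As $EX=1$, Chebyshev's inequality gives $P(X<1/2)\le4(e^2-1)n^{-1/12}\le26n^{-1/12}$.

*The weighted loss.* Let $X'$ be the average of $\ell_I\,(L(V_I)-L_k^*)$. Then $EX'\le L_k^*\,ET$, where $T=\operatorname{tr}G$ and $G=(uI_k+\Omega)^{-1}$.

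Write $\Omega=YY^t$ with $Y$ a $k\times(k+1)$ standard normal matrix. Gaussian integration by parts in each entry of $Y$ gives

$$E\operatorname{tr}(G\Omega)=E\big[(k+1)T-T\operatorname{tr}(G\Omega)-\operatorname{tr}(G^2\Omega)\big].$$

Substituting $G\Omega=I_k-uG$ turns this into $k=uE[T+T^2+\operatorname{tr}G^2]$. Hence

$$ET\le\sqrt{k/u}=2\sqrt{k/\log n}.$$

Finally, $\min_IL(V_I)-L_k^*\le X'/X\le2X'$ when $X\ge1/2$. Markov's inequality for $X'$ completes the proof of (a).

(b) We show that $L(V)/L_k^*\ge k/(16\Delta)$. This is trivial if $2\Delta>k$. Otherwise take $m=2\Delta$ and $\tau=k/m\ge1$. Then

$$\operatorname{df}(\Sigma,\tau)\ge k-\frac\tau k+\frac{4k}{2\tau}=k-\frac1m+2m\ge k+m .$$

Since df decreases in $\tau$, we obtain $r_{k+m}\ge(k+m)\tau\ge k^2/m$. By (3.2), $L(V)\ge k^2/(4\Delta)$, while $L_k^*=4k$. $\square$

**Proof of Theorem 3:** Put $\omega=k/\Delta\to\infty$ and $m=\Delta\omega^{1/3}$, so that $\Delta=o(m)$ and $m=o(k)$. By (R1), $r_{k+m}/r_k\to1$. In particular $k+m<p$ for large $n$, and (a) follows from (3.2). For (b) it remains to bound $L(\hat V_k)$ and $L(V_k^0)$ from above.

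*Two standard facts.* Half-spaces of $\mathbb R^p$ have Vapnik–Chervonenkis dimension $p+1$. Their empirical and true probabilities therefore differ uniformly by $O_P(\sqrt{p/n})$ (Vershynin 2018, Section 8.3). With (S), this gives

$$\sup_{a\ne0}\left|\frac{S_n^2(a^tx_1,\dots,a^tx_n)}{a^t\Sigma a}-1\right|\xrightarrow{P}0.\tag{8.8}$$

Let $C_n$ be the sample second moment matrix, taken either about $\mu$ or about the sample mean. Since $p/n\to0$, we have in operator norm (ibid., Section 4.6)

$$\|\Sigma^{-1/2}C_n\Sigma^{-1/2}-I_p\|\xrightarrow{P}0.\tag{8.9}$$

*Gain in one CR step.* Write $K_j=K_{\hat V_j}$ and $L_j=L(\hat V_j)$. Fix $B>0$ and work on the event where the left sides of (8.8) and (8.9) are at most $1/2$, $\|\hat\mu_n-\mu\|^2\le Br_k$, and $L_k\ge r_k/2$. For large $B$ and $n$, its probability is arbitrarily close to one.

Let $j<k$ and $w_i=(I_p-P_{\hat V_j})(x_i-\hat\mu_n)$. The second moment matrix about $\hat\mu_n$ dominates the one about the sample mean, so

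$$\frac1n\sum_iw_i^t\Sigma w_i\ge\frac12\operatorname{tr}K_j^2 .$$

On the other hand,

$$\frac1n\sum_i\|w_i\|^2\le4L_j+2Br_k\le4(1+B)L_j .$$

Some nonzero $w_i$ has $w_i^t\Sigma w_i/\|w_i\|^2$ at least equal to the ratio of these two averages. By (8.8), the selected direction has at least one third of that variance. Hence, with $\gamma=1/(24(1+B))$,

$$L_j-L_{j+1}=\hat v_{j+1}^t\Sigma\hat v_{j+1}\ge\gamma\operatorname{tr}K_j^2/L_j.\tag{8.10}$$

Suppose now that $\operatorname{df}(K_i,\tau)\le d$ at some stage $i$, with $d\ge1$. By Lemma 1(a) the same holds at all later stages. Lemma 1(b) and (8.10) then give $L_{j+1}-d\tau\le(1-\gamma/d)(L_j-d\tau)$ for $i\le j<k$. Therefore

$$L_j\le d\tau+e^{-\gamma(j-i)/d}L_i\qquad(i\le j\le k).\tag{8.11}$$

*A rough bound.* For every $i$ and $1\le d\le k$ we have $\operatorname{df}(K_i,r_d/d)\le\operatorname{df}(\Sigma,r_d/d)=d$. Thus (8.11) holds with $d\tau=r_d$.

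Choose $\varepsilon\in(0,1)$ with $2^\beta e^{-\gamma/(2\varepsilon)}\le1/2$, and put $g_j=((j+1)/k)^\beta L_j/r_k$. For $1/\varepsilon\le j\le k$, take $i=\lfloor j/2\rfloor$ and $d=\varepsilon j$. By (R2),

$$g_j\le C\varepsilon^{-\beta}+g_i/2 .$$

For $j<1/\varepsilon$, the bound $L_j\le r_0$ gives $g_j\le C(1+1/\varepsilon)^\beta$. By induction, $g_j\le2C(1+1/\varepsilon)^\beta$ for all $j\le k$. In particular $L_j=O(r_k)$ for $k/2\le j\le k$.

*The sharp bound.* Let $l=\lceil\Delta\omega^{2/3}\rceil$ and $i=k-l$, so that $m=o(l)$ and $l=o(k)$. Apply Theorem 1 with $i$ in place of $k$. With probability tending to one,

$$\operatorname{df}(K_i,r_{i+m}/m)\le m+\Delta.\tag{8.12}$$

Then (8.11), the rough bound and (R1) give

$$L_k\le(1+\Delta/m)\,r_{i+m}+e^{-\gamma l/(m+\Delta)}L_i=(1+o(1))\,r_k .$$

As $\hat V_k\in\mathcal V_k$, this and (a) prove the first two limits.

*No selection.* Now let $K_j$ and $L_j$ refer to $V_j^0$. Condition on $x_1,\dots,x_j$. By Lemma 1(a), the Cauchy–Schwarz inequality and (8.1),

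$$E(L_j-L_{j+1})=E\frac{z^tK_j^2z}{z^tK_jz}\ge\frac{\big(E\sqrt{z^tK_j^2z}\big)^2}{E\,z^tK_jz}\ge\frac2\pi\,\frac{\operatorname{tr}K_j^2}{L_j}.$$

So (8.11) holds with $\gamma=2/\pi$ for the conditional mean of $L_j$ given $x_1,\dots,x_i$. The rough bound follows for $EL_j$ in the same way as before.

The event $\mathcal E$ in (8.12) depends only on $x_1,\dots,x_i$, and its probability tends to one. We obtain $E[L_k1_{\mathcal E}]\le(1+o(1))r_k$. Together with (a) and $L_k\ge0$, this proves $L_k/r_k\to1$ in probability. $\square$

**Proof of Corollary 2:** We evaluate $r_d$ by an integral, as was done by Dereziński, Liang, Liao and Mahoney (2020). Let

$$J_\alpha=\int_0^\infty\frac{dy}{1+y^\alpha}=\frac{\pi/\alpha}{\sin(\pi/\alpha)}.$$

The sum $\operatorname{df}(\Sigma,s^{-\alpha})=\sum_{j\le p}(1+(j/s)^\alpha)^{-1}$ is at most $sJ_\alpha$. It is asymptotic to $sJ_\alpha$ when $s\to\infty$ and $s/p\to0$. Hence $r_d\le J_\alpha^\alpha d^{1-\alpha}$ for all $d>0$, with asymptotic equality when $d\to\infty$ and $d/p\to0$.

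Since $r_0$ is bounded, (R1) and (R2) hold with $\beta=\alpha-1$. Also $L_k^*\sim k^{1-\alpha}/(\alpha-1)$, so that $r_k/L_k^*\to\kappa_\alpha$. The lower bound follows from Theorem 3(a).

We next check the condition on the center. Take $\mu=0$ and $u_i=x_i/\|x_i\|$. The identity $\|x_i-b\|^2-(\|x_i\|-u_i^tb)^2=b^t(I_p-u_iu_i^t)b$ gives, for $\|b\|\le1$,

$$\frac1n\sum_i(\|x_i-b\|-\|x_i\|)\ge-\bar u^tb+b^tH_nb,\qquad H_n=\frac1n\sum_i\frac{I_p-u_iu_i^t}{2(\|x_i\|+1)} .$$

Here $E\|\bar u\|^2=1/n$. Moreover $\|H_n-EH_n\|=O_P(n^{-1/2})$, since each summand is a bounded multiple of $I_p$ minus a matrix of Frobenius norm at most one.

The trace of $\Sigma$ is bounded and $\lambda_1,\lambda_2$ are fixed. So, for each of the first two principal axes, there is a probability bounded away from zero that $x_i$ lies in a fixed ball and within an angle $\pi/8$ of that axis. Every $b\neq0$ makes an angle of at least $\pi/4$ with one of these axes. Thus $EH_n\ge c_0I_p$, with $c_0>0$ independent of $p$.

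With probability tending to one, the displayed average is therefore positive on the sphere $\|b\|=3\|\bar u\|/c_0$. By convexity the spatial median lies inside this sphere. Hence $\|\hat\mu_n\|^2=O_P(1/n)=O_P(r_k)$.

Theorem 3(b) now applies to both $k$ and $2k$. By (8.8),

$$\sum_{j=k+1}^{2k}\hat\lambda_j=(1+o_P(1))\big(L(\hat V_k)-L(\hat V_{2k})\big).$$

The last assertion follows because $L_{2k}^*/L_k^*\to2^{1-\alpha}<1$. $\square$

**Proof of Corollary 3:** For each $y>0$, a Riemann sum gives

$$\operatorname{df}(\Sigma,yp)/p\to1-y\log(1+1/y).$$

The limit is continuous and decreases strictly from $1$ to $0$. Hence $r_d/p^2\to ts$ whenever $d/p\to t$. This proves (R1), and (R2) holds since $r_0=O(r_k)$.

The triangle inequality shows that the spatial median satisfies $\|\hat\mu_n-\mu\|\le\frac2n\sum_i\|x_i-\mu\|$. Thus $\|\hat\mu_n-\mu\|^2=O_P(\operatorname{tr}\Sigma)=O_P(r_k)$. Since $L_k^*/p^2\to(1-t)^2/2$, Theorem 3(b) gives the result. $\square$
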